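# A High Order Tuner With A Time-Varying Learning Rate Attains The Exact Limit Of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly how fast the parameters of a fully actuated discrete-time plant can vary before adaptive stabilization becomes impossible. The variation is measured by the $m$th difference of the parameters, and the critical value is given by an explicit formula for every order $m$ and every dimension. Below this value, a tuner with momentum and a time-varying learning rate stabilizes the plant without any excitation. Above it, no deterministic feedback law does, even for a linear plant. For smooth parameters, the typical prediction error of this tuner is independent of their amplitude, which neither constant-gain momentum nor recursive least squares with forgetting can achieve. The proof rests on a new sharp determinant inequality for totally nonnegative matrices.

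## 1 Introduction

Adaptive controllers are meant for plants that change, so a basic question is how much change they can withstand. Classical designs tolerate variations that are sufficiently slow on average [2, 3, 4]. A recent design based on convex body chasing bounds the state in terms of the total variation of the parameters [5]. These results give sufficient conditions. Exact limits of feedback are known for other kinds of uncertainty, such as the growth rate or the Lipschitz constant of a nonlinearity [6, 7, 8].

One way to follow changing parameters is a time-varying learning rate, as in recursive least squares (RLS) with forgetting and in Kalman filters built on a model of the variation [9]. Their tracking theory generally assumes excitation [10], although Meyn and Caines [11] obtained a sharp mean-square stability condition for a first-order plant with one Gaussian parameter. Without excitation, online learning bounds the cumulative loss in terms of the first or second differences of the parameters [12, 13].

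A second way is momentum, which leads to high-order tuners (HT). These are stable for arbitrary regressors and accelerated for constant ones [14]. Jin, Zheng and Guo [15] analyze momentum with varying parameters, but their excitation-free bound grows with the momentum coefficient. Cui and Annaswamy [1] combined momentum with a time-varying learning rate and proved exponential convergence for constant parameters under persistent excitation. From simulations, they suggested that the combination outperforms RLS with forgetting when the excitation is weak.

The question, then, is whether the combination can do something that its two parts cannot. We show that for varying parameters a suitable combination is optimal among all deterministic feedback laws. Suppose that the plant has $n$ regressors, bounded by a constant plus $\gamma$ times the largest of the last $d$ outputs. Suppose also that the $m$th difference of the parameters has root mean square at most $\delta$. Then stabilization is possible if $\gamma\Gamma\delta<1$ and in general impossible if $\gamma\Gamma\delta>1$, where

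$$
\Gamma=\frac1{\sqrt n}\exp\left(\frac1{4\pi}\int_{-\pi}^{\pi}\log\sum_{j=0}^{nd-1}\Big|2\sin\frac{\omega+2\pi j}{2nd}\Big|^{-2m}d\omega\right). \tag{1}
$$

This threshold is the main result of the paper.

The difficulty is to find the worst of all regressor sequences, including those that are not exciting. We prove that it cycles through an orthonormal basis. This follows from a determinant inequality for arbitrary vectors (Theorem 4.1). Its special case for coordinate vectors is the known sorting inequality for products of minors [16, 17].

Section 2 formulates the problem and Section 3 gives the tuner. Section 4 proves the threshold. Section 5 evaluates it and compares the tuner with each of its two ingredients. Section 6 concludes.

## 2 Problem Statement

We consider plants of the form

$$
y_{k+1}=\theta_k^{*\top}\phi_k+u_k+w_k,\qquad k\ge1, \tag{2}
$$

where $y_k,u_k,w_k\in\mathbb R^p$ are the output, the input and a bounded disturbance. The regressor $\phi_k\in\mathbb R^n$ is measured, and $\theta_k^*\in\mathbb R^{n\times p}$ is unknown. Norms of vectors are Euclidean and norms of parameters are Frobenius norms.

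For estimation we assume nothing about $\phi_k$, so the nonlinear ARMA model of [1] is included. For control we assume that

$$
\|\phi_k\|\le\gamma_0+\gamma Y_k,\qquad Y_k=\max_{0\le i<d}\|y_{k-i}\|, \tag{3}
$$

with known $\gamma_0,\gamma>0$ and $d\ge1$. An estimate $\theta_k$, formed before $y_{k+1}$ is measured, has prediction error

$$
e_k=\theta_k^\top\phi_k-(y_{k+1}-u_k)=(\theta_k-\theta_k^*)^\top\phi_k-w_k. \tag{4}
$$

Let $q^{-1}$ be the backward shift and let $\Delta=1-q^{-1}$. The order $m\ge1$ is fixed throughout.

**Definition 2.1.** For $\delta,R>0$, the class $\mathcal P(\delta,R)$ consists of the sequences $(\theta_k^*)_{k\in\mathbb Z}$ with $\|\theta_k^*\|\le R$ and

$$
\sum_{k=s+1}^{s+T}\|\Delta^m\theta_k^*\|^2\le\delta^2T+R^2\quad\text{for all }s\in\mathbb Z,\ T\ge1. \tag{5}
$$

An *estimator* or *feedback law* is any deterministic causal rule. It may use all past data and may know $m$, $\delta$ and $R$.

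**Definition 2.2.** A matrix is *totally nonnegative* if all its minors are nonnegative.

We use two classical results.

**Theorem 2.1** (Generalized Schur form [18, Theorem 7.7.1]). *For complex square matrices $P,P'$ of equal size, there are unitary $Q,Z$ such that $Q^*PZ$ and $Q^*P'Z$ are both upper triangular.*

**Theorem 2.2** (Szegő [19]). *Let a scalar stationary sequence have covariances $\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\omega}f(\omega)\,d\omega$, with $f$ continuous and positive. Let $D_l$ be the determinant of the covariance matrix of $l$ consecutive terms, and let $\sigma=\exp(\frac1{2\pi}\int_{-\pi}^{\pi}\log f)$. Then $D_l\ge\sigma^l$ and $D_l^{1/l}\to\sigma$.*

## 3 The Algorithm

The tuner has state $\vartheta_k\in\mathbb R^{mn\times p}$. Its first block is the estimate $\theta_k$, and its other $m-1$ blocks are momentum variables. Let $U$ be the $m\times m$ block matrix with $I_n$ on and above the diagonal and zeros below. Let $B$ be a column of $m$ copies of $I_n$.

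These matrices describe differences of a sequence. For any sequence $x_k$ and any number $r$, the stack $X_k$ of the terms $(1-rq^{-1})^ix_k$, $0\le i<m$, satisfies

$$
X_{k+1}=rUX_k+B(1-rq^{-1})^mx_{k+1}. \tag{6}
$$

Let $\bar\phi_k\in\mathbb R^{mn}$ be $\phi_k$ padded with zeros, and let $\mu_k\ge\|\phi_k\|$ be any known positive signal. The algorithm is

$$
\vartheta_{k+1}=\beta U\Big(\vartheta_k-F_k\frac{\bar\phi_ke_k^\top}{\mathcal N_k}\Big), \tag{7}
$$

$$
F_{k+1}=\beta U\Big(F_k-\frac{F_k\bar\phi_k\bar\phi_k^\top F_k}{\mathcal N_k}\Big)U^\top+BB^\top, \tag{8}
$$

where $\mathcal N_k=\eta\mu_k^2+\bar\phi_k^\top F_k\bar\phi_k$, and $0<\beta<1$ and $\eta>0$ are hyperparameters. The term $\bar\phi_ke_k^\top$ is the gradient of the loss $\frac12\|e_k\|^2$. We start from $\vartheta_1=0$ and $F_1=F_{\max}$, the solution of $F=\beta UFU^\top+BB^\top$. For control we use certainty equivalence,

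$$
u_k=-\theta_k^\top\phi_k,\qquad\mu_k=\gamma_0+\gamma Y_k. \tag{9}
$$

In contrast to [1], the learning rate is a matrix on the estimate and the momentum jointly. Up to a leakage factor, (7)–(8) is a Kalman tracker with a higher-order model of the variation, a classical construction [9]. What is new is its exact worst-case optimality.

## 4 Stability Analysis

We first prove the determinant inequality and use it to bound the normalizing signals $\mathcal N_k$. We then construct the worst parameters and prove the main theorems.

### 4.1 A Determinant Inequality

For index lists $I,J$ of equal length, $A[I,J]$ denotes the corresponding minor. It is $0$ if an index repeats within a list, and $1$ if the lists are empty.

**Theorem 4.1.** *Let $A$ be a square totally nonnegative matrix. Let $i_1\le\dots\le i_N$ and $j_1\le\dots\le j_N$ be indices, and let $v_k,v'_k\in\mathbb C^n$ have norm at most $1$. Then*

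$$
\Big|\det\big[A(i_k,j_l)\,v_k^\top v'_l\big]_{k,l=1}^N\Big|\le\prod_{r=1}^nA[I_r,J_r], \tag{10}
$$

*where $I_r=(i_r,i_{r+n},i_{r+2n},\dots)$ and $J_r=(j_r,j_{r+n},j_{r+2n},\dots)$. Equality holds if $v_k=v'_k$ cycles through an orthonormal basis of $\mathbb R^n$.*

*Proof.* In the cyclic case, grouping the positions by their residue modulo $n$ makes the matrix block diagonal. This gives the equality.

Call a *step* the addition of a positive multiple of one row to an adjacent row. Steps preserve total nonnegativity. By the Loewner–Whitney theorem, every invertible totally nonnegative matrix arises from a positive diagonal matrix by finitely many steps, and every square totally nonnegative matrix is a limit of invertible ones [20, Chapter 2]. We therefore use induction on the number of steps, for all indices and vectors at once.

*Diagonal $A$.* The left side vanishes unless the two index lists coincide and no index occurs more than $n$ times. In that case the matrix is block diagonal. By the Cauchy–Binet formula and Hadamard's inequality, each block $[v_k^\top v'_l]$ has determinant of modulus at most $1$. So the left side is at most $\prod_kA(i_k,i_k)$, which equals the right side.

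*Inductive step.* Suppose that (10) holds for $A$. Let $A'$ be obtained by adding $t>0$ times row $i'=i\pm1$ to row $i$. The positions $S=\{k:i_k=i\}$ are consecutive, and we may assume that $a=|S|\ge1$.

We may also assume that the left side of (10) for $A'$ is nonzero. The vectors $v_k$, $k\in S$, are then independent, so $a\le n$. The determinant is alternating and multilinear in these vectors. Replacing them by any orthonormal basis of their span $E$ therefore does not decrease its modulus.

The rows outside $S$ are independent. Passing to the quotient by their span gives a linear map $\pi:\mathbb C^N\to\mathbb C^a$ with the following property: whatever rows are put in the positions $S$, the full determinant equals the determinant of their images. Define $P,P':E\to\mathbb C^a$ by

$$
Pv=\pi\big((A(i,j_l)\,v^\top v'_l)_l\big),\qquad P'v=\pi\big((A(i',j_l)\,v^\top v'_l)_l\big).
$$

By Theorem 2.1, there are orthonormal bases of $E$ and $\mathbb C^a$ in which both maps are upper triangular. Call their diagonals $(x_s)$ and $(x'_s)$. The quantity to be bounded is $\prod_s|x_s+tx'_s|$.

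Since $a\le n$, the positions in $S$ have distinct residues modulo $n$. The right side of (10) for $A'$ is therefore

$$
c\prod_{k\in S}(\alpha_k+t\alpha'_k).
$$

Here $\alpha_k\ge0$ is the minor of $A$ that contains position $k$, and $\alpha'_k\ge0$ is the same minor with $i$ replaced by $i'$. The factor $c\ge0$ is the product of the other minors.

Take any $G\subseteq\{1,\dots,a\}$. Apply $P'$ to the basis vectors numbered by $G$, and $P$ to the others. The resulting matrix is still triangular, so its determinant has modulus

$$
\prod_{s\in G}|x'_s|\prod_{s\notin G}|x_s|.
$$

This is a left side of (10) for $A$, in which $|G|$ of the indices $i$ have been replaced by $i'$. Permute the rows within $S$ so that the replaced positions come last if $i'=i+1$, and first if $i'=i-1$. The index list is then still nondecreasing. If $S'$ is the set of replaced positions, the induction hypothesis gives the bound $c\prod_{k\in S'}\alpha'_k\prod_{k\in S\setminus S'}\alpha_k$.

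Multiplying by $\tau^{|G|}$ and maximizing over $G$, we obtain

$$
\prod_s\max(|x_s|,\tau|x'_s|)\le c\prod_{k\in S}\max(\alpha_k,\tau\alpha'_k)\qquad\text{for all }\tau>0. \tag{11}
$$

The left side is positive, so every factor is positive. For $x,x'\ge0$ not both zero, integration by parts gives

$$
\int_0^\infty\log\max(x,zx')\,\frac{dz}{(1+z)^2}=\log(x+x').
$$

Put $\tau=tz$ in (11), take logarithms, and integrate against the probability measure $dz/(1+z)^2$. The result is

$$
\prod_s(|x_s|+t|x'_s|)\le c\prod_{k\in S}(\alpha_k+t\alpha'_k),
$$

which proves (10) for $A'$. ∎

*Remark 1.* The passage from (11) to the conclusion is a form of Weyl's majorization argument [21].

### 4.2 Bounds On The Learning Rate

The following Gaussian sequences serve only to evaluate determinants. Fix $0<\rho<1$ and let $\chi_t$ be independent standard Gaussian vectors in $\mathbb R^n$. The stationary sequence $\xi=(1-\rho q^{-1})^{-m}\chi$ has covariance $K(s,t)I_n$ for a scalar kernel $K$. If $\chi_t$ is replaced by zero for $t\le0$, the covariance becomes $K_0(s,t)I_n$.

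On $\{1,\dots,T\}$ we have $K_0=HH^\top$, where $H=(I-\rho Z)^{-m}$ and $Z$ is the lower shift matrix. Left multiplication by $(I-\rho Z)^{-1}$ or by its transpose is a sequence of steps, so $K_0$ is totally nonnegative.

Put $h=nd$. For one coordinate of $\xi$ sampled every $h$ instants, the constant in Theorem 2.2 is

$$
\sigma_\rho=\exp\left(\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big[\frac1h\sum_{j=0}^{h-1}\big|1-\rho e^{i(\omega+2\pi j)/h}\big|^{-2m}\Big]d\omega\right). \tag{12}
$$

Since

$$
\rho\,|1-e^{i\omega}|^2\le|1-\rho e^{i\omega}|^2\le4, \tag{13}
$$

dominated convergence gives $d\sigma_\rho\to\Gamma^2$ as $\rho\to1$.

**Lemma 4.2.** *Let $1\le t_1<\dots<t_N\le Nd$ and let $v_1,\dots,v_N\in\mathbb R^n$ be unit vectors. Put $M=[K(t_i,t_j)v_i^\top v_j]$ and $M_0=[K_0(t_i,t_j)v_i^\top v_j]$. There is a constant $c_\rho$, depending only on $\rho$ and $m$, such that:*

*(i) $4^{-m}I\le M_0\le M$ and $\det M\le c_\rho\det M_0$.*

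*(ii) $\det M_0\le\sigma_\rho^N$.*

*(iii) If $t_i=id$ and $v_i$ cycles through an orthonormal basis, then $\det M_0\ge\sigma_\rho^N/c_\rho$.*

*Proof.* (i) The operator norm of $H^{-1}$ is at most $2^m$, so $K_0\ge4^{-m}I$. The matrix $M_0$ is a compression of $K_0\otimes I_n$ to orthonormal vectors, and obeys the same bound. The difference $M-M_0$ is the covariance due to $(\chi_t)_{t\le0}$. It is positive semidefinite, with trace at most $\tau=\sum_{t\ge1}(K-K_0)(t,t)<\infty$. Hence $c_\rho=\exp(4^m\tau)$ suffices.

(ii) Let $T=Nd$ and let $J$ be a multiple of $n$. For $0\le r<T$, let $\mathcal D_r$ consist of the samples $(t_i+r+jT,\,v_i)$, $j\in\mathbb Z$, whose times lie in $[1,JT]$. It contains at least $J-1$ complete translates of the given samples.

Under $K_0$, the covariance determinant of $\mathcal D_r$ is the product of the successive conditional variances. Each is at least $1$, because a sample at time $t$ contains the new term $v_i^\top\chi_t$. For a complete translate by $s\ge0$, conditioning also on $(\chi_t)_{t\le s}$ can only lower its $N$ conditional variances, and it turns their product into $\det M_0$. So the determinant of $\mathcal D_r$ is at least $(\det M_0)^{J-1}$.

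Now place $\mathcal D_0,\dots,\mathcal D_{T-1}$ in mutually orthogonal copies of $\mathbb R^n$. The determinant of their union is the product of their determinants. The union uses every time in $[1,JT]$ exactly $N$ times, and its vectors lie in dimension $nT=Nh$.

Apply Theorem 4.1 to $K_0$ in this dimension. Each of the $Nh$ index lists is an arithmetic progression with difference $h$ and length $JT/h$. Since $K_0\le K$, we get

$$
(\det M_0)^{(J-1)T}\le(D_{JT/h})^{Nh},
$$

where $D_l$ refers to the sampled scalar sequence. Let $J\to\infty$ and use Theorem 2.2.

(iii) Here $M$ splits into $n$ covariance matrices of the sampled scalar sequence. So $\det M\ge\sigma_\rho^N$ by Theorem 2.2, and (i) applies. ∎

**Lemma 4.3.** *Let $\rho=\sqrt\beta$. For every regressor sequence, $0<F_k\le F_{\max}$. If $\mathcal T$ is a set of $N$ instants within an interval of at most $Nd$ instants, then*

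$$
\prod_{k\in\mathcal T}\frac{\mathcal N_k}{\mu_k^2}\le c_\rho\big[(1+4^m\eta)\sigma_\rho\big]^N. \tag{14}
$$

*Proof.* By (6) with $r=\rho$, $F_{\max}$ is the covariance of the stack formed from $\xi$, and it is positive definite. The bounds on $F_k$ follow by induction from (8).

Regard the realized vectors $\psi_k=\phi_k/\mu_k$ as fixed. Then (8) is the Kalman covariance recursion for this stack, observed through $\psi_k^\top\xi_k$ plus independent Gaussian noise of variance $\eta$. Thus $\mathcal N_k/\mu_k^2$ is the variance of the $k$th observation given all earlier ones [22].

Omitting the observations outside $\mathcal T$ can only increase these variances. So the product in (14) is at most

$$
\det\big(\eta I+[K(k,l)\psi_k^\top\psi_l]_{k,l\in\mathcal T}\big).
$$

Expansion in principal minors shows that this does not decrease when each $\psi_k$ is lengthened to a unit vector. After a time shift it then has the form $\det(\eta I+M)$. By Lemma 4.2, $\eta I+M\le(1+4^m\eta)M$ and $\det M\le c_\rho\sigma_\rho^N$. ∎

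### 4.3 The Worst Parameters

Suppose that $\phi_k=0$ unless $d$ divides $k$. Divide time into blocks of $Nd$ instants. Within a block, call the regressors at the multiples of $d$ $v_1,\dots,v_N$, and assume that they are nonzero. Put

$$
\ell_i=\big(H(id,1)v_i,\dots,H(id,Nd)v_i\big)\in\mathbb R^{Ndn}.
$$

These vectors are independent, since $H$ is unit lower triangular. Let $g_i$ be their Gram–Schmidt orthonormalization and let $s_i=g_i^\top\ell_i>0$. Then $s_i$ depends only on $v_1,\dots,v_i$, and

$$
\Phi(v_1,\dots,v_N):=\|\ell_1\wedge\dots\wedge\ell_N\|=s_1\cdots s_N=\det\big[K_0(id,jd)v_i^\top v_j\big]^{1/2}.
$$

The first expression shows that $\Phi$ is a seminorm in each argument.

**Lemma 4.4.** *For $0<\lambda<\Gamma\delta$ there are $\rho\in(0,1)$, $a>0$, $R>0$ and a multiple $N$ of $n$ with the following properties.*

*(i) $a^N\Phi(b_1,\dots,b_N)>\lambda^N$ whenever $b_i$ cycles through an orthonormal basis.*

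*(ii) Let vectors $\zeta_i$ in the unit ball of $\mathbb R^p$ be chosen one at a time, in every block. There is a single $\theta^*\in\mathcal P(\delta,R)$ such that, at the $i$th multiple of $d$ in each block,*

$$
\theta_k^{*\top}\phi_k=c_i+as_i\zeta_i.
$$

*Here $c_i$ depends only on the earlier blocks, on $v_1,\dots,v_i$ and on $\zeta_1,\dots,\zeta_{i-1}$.*

*Proof.* Since $d\sigma_\rho\to\Gamma^2$, we can choose $\rho$ and $a$ with $\lambda^2/\sigma_\rho<a^2<\rho^md\delta^2$. Then (i) follows from Lemma 4.2(iii) for large $N$.

In each block, cut the matrix $a\sum_jg_j\zeta_j^\top$ into $Nd$ consecutive matrices $\nu_k\in\mathbb R^{n\times p}$. Their squared norms sum to at most $a^2N$. Set $\nu_k=0$ for $k\le0$, and let $\theta^*=(1-\rho q^{-1})^{-m}\nu$.

The current block contributes $a\sum_j(g_j^\top\ell_i)\zeta_j$ to $\theta_k^{*\top}\phi_k$. The terms with $j>i$ vanish, which gives the stated form.

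The sequence $\theta^*$ is bounded because $\nu$ is. The filter from $\nu$ to $\Delta^m\theta^*$ is causal and exponentially stable, and by (13) its $\ell_2$ gain is at most $\rho^{-m/2}$. On any interval of $T$ instants, therefore,

$$
\Big(\sum\|\Delta^m\theta_k^*\|^2\Big)^{1/2}\le\rho^{-m/2}a\sqrt{T/d+2N}+c,
$$

where $c$ bounds the response to the earlier inputs. Since $\rho^{-m}a^2/d<\delta^2$, (5) holds with an $R$ that is independent of the choices made. ∎

### 4.4 Main Results

The first theorem identifies $\Gamma\delta$ as the best prediction error that can be guaranteed, in geometric mean, at every amplitude.

**Theorem 4.5.** *(i) Let $\epsilon,\delta,R>0$. Take $\beta$ sufficiently close to $1$ and $\eta$ sufficiently small. For every $W\ge0$ there is a constant $c$ such that (7)–(8) has the following property, for all $\theta^*\in\mathcal P(\delta,R)$, all regressors, and all disturbances with $\|w_k\|\le W\mu_k$. If $\mathcal T$ is a set of $N$ instants within an interval of at most $Nd$ instants on which $\|w_k\|\le\bar w\mu_k$, then*

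$$
\prod_{k\in\mathcal T}\frac{\|e_k\|}{\mu_k}\le c\Big[(1+\epsilon)\,\Gamma\sqrt{\delta^2+\bar w^2/\eta}\Big]^N. \tag{15}
$$

*(ii) For $0<\lambda<\Gamma\delta$ there are $R$, $N$ and regressors of norm at most $1$ such that the following holds with $w=0$. For every estimator, some $\theta^*\in\mathcal P(\delta,R)$ gives $\prod_{i=1}^{jN}\|e_{id}\|>\lambda^{jN}$ for all $j\ge1$.*

*Proof.* (i) Let $\vartheta_k^*$ be the stack in (6) formed from $\theta^*$ with $r=\beta$. Put $\tilde\vartheta_k=\vartheta_k-\vartheta_k^*$ and $\nu=(1-\beta q^{-1})^m\theta^*$. We use the Lyapunov function

$$
V_k=\operatorname{tr}\big(\tilde\vartheta_k^\top F_k^{-1}\tilde\vartheta_k\big).
$$

Let $F_k^+$ be the matrix in parentheses in (8), and let $\tilde\vartheta_k^+=\tilde\vartheta_k-F_k\bar\phi_ke_k^\top/\mathcal N_k$. The matrix inversion lemma gives $(F_k^+)^{-1}=F_k^{-1}+\bar\phi_k\bar\phi_k^\top/(\eta\mu_k^2)$. By (4),

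$$
\tilde\vartheta_k^\top\bar\phi_k=w_k+e_k,\qquad(\tilde\vartheta_k^+)^\top\bar\phi_k=w_k+\frac{\eta\mu_k^2}{\mathcal N_k}e_k.
$$

Expanding, we obtain

$$
V_k^+:=\operatorname{tr}\big((\tilde\vartheta_k^+)^\top(F_k^+)^{-1}\tilde\vartheta_k^+\big)=V_k-\frac{\|e_k\|^2}{\mathcal N_k}+\frac{\|w_k\|^2}{\eta\mu_k^2}.
$$

Next, let $Q=[\sqrt\beta\,U(F_k^+)^{1/2},\ B]$. Then $F_{k+1}=QQ^\top$ and

$$
\tilde\vartheta_{k+1}=Q\begin{bmatrix}\sqrt\beta\,(F_k^+)^{-1/2}\tilde\vartheta_k^+\\-\nu_{k+1}\end{bmatrix}.
$$

Since $Q^\top(QQ^\top)^{-1}Q$ is an orthogonal projection,

$$
V_{k+1}\le\beta\Big(V_k-\frac{\|e_k\|^2}{\mathcal N_k}+\frac{\|w_k\|^2}{\eta\mu_k^2}\Big)+\|\nu_{k+1}\|^2. \tag{16}
$$

As $\|\nu_k\|\le2^mR$ and $\beta<1$, $V_k$ is uniformly bounded. Since $F_k\le F_{\max}$, so are $\vartheta_k$ and $\|e_k\|/\mu_k$.

The binomial theorem gives $\|\nu_k-\Delta^m\theta_k^*\|\le r_\beta:=(2^m-(1+\beta)^m)R$. Choose $\beta=\rho^2$ and $\eta$ so that

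$$
(\delta+r_\beta)^2<\beta(1+\epsilon)\delta^2,\qquad(1+4^m\eta)\,d\sigma_\rho\le(1+\epsilon)\Gamma^2.
$$

By (5), the sum of $\|\nu_k\|^2$ over $T$ consecutive instants is at most $((\delta+r_\beta)\sqrt T+R)^2$. Summing (16) over the interval therefore gives a constant $c_1$ with

$$
\sum_{k\in\mathcal T}\frac{\|e_k\|^2}{\mathcal N_k}\le c_1+(1+\epsilon)(\delta^2+\bar w^2/\eta)Nd.
$$

By the inequality of arithmetic and geometric means,

$$
\prod_{k\in\mathcal T}\frac{\|e_k\|^2}{\mathcal N_k}\le\exp(c_1/\delta^2)\big[(1+\epsilon)(\delta^2+\bar w^2/\eta)d\big]^N.
$$

Multiplying by (14) and taking square roots proves (15).

(ii) Use Lemma 4.4 with cyclic regressors. For one of two opposite unit vectors $\zeta_i$, the error has norm at least $as_i$. With these choices, the product over each block exceeds $\lambda^N$. ∎

*Remark 2.* Let $w=0$. By (15), the instants at which $\|e_k\|/\mu_k>(1+2\epsilon)\Gamma\delta$ have upper density at most $1/d$. This level depends neither on the amplitude $R$ nor on the excitation.

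We now state the main result.

**Theorem 4.6.** *Let $\Gamma$ be given by (1).*

*(i) Suppose that $\gamma\Gamma\delta<1$. For every $R$ there are $\beta,\eta$ such that (7)–(9) keeps all signals bounded. This holds for every plant (2)–(3), every $\theta^*\in\mathcal P(\delta,R)$, every bounded disturbance and all initial outputs.*

*(ii) Suppose that $\gamma\Gamma\delta>1$. Consider the linear plant with $p=n$, $w=0$ and*

$$
\phi_k=\gamma y_{k+1-d}\ \text{ if $d$ divides $k$},\qquad\phi_k=0\ \text{ otherwise}. \tag{17}
$$

*There is $R$ such that, for every feedback law and every $y_1\ne0$, some $\theta^*\in\mathcal P(\delta,R)$ gives $\limsup_k\|y_k\|^{1/k}>1$.*

*(iii) If $d=1$ and $\gamma\Gamma\delta>1$, the conclusion of (ii) also holds, for a suitable $y_1$, for a scalar plant with $\phi_k=f(y_k)$, where $f$ is analytic and $\|f(y)\|=\gamma|y|$.*

For $d=\gamma=1$, the plant in (ii) is $y_{k+1}=A_ky_k+u_k$ with $A_k=\theta_k^{*\top}$ unknown.

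*Proof.* (i) Choose $\epsilon$ with $(1+\epsilon)^3\gamma\Gamma\delta<1$, and choose $\beta,\eta$ as in Theorem 4.5. That theorem applies because $\mu_k\ge\gamma_0$. Let $\bar Y$ exceed the norms of the initial outputs, and take it so large that

$$
\gamma_0\le\epsilon\gamma\bar Y,\qquad\delta^2+\frac{\sup_k\|w_k\|^2}{\eta\gamma^2\bar Y^2}\le(1+\epsilon)^2\delta^2.
$$

Under (9) we have $y_{k+1}=-e_k$. Fix $k_0\ge1$ and go backwards in time. As long as $Y_{k_i}\ge\bar Y$, choose $k_{i+1}\in[k_i-d,k_i-1]$ with $\|y_{k_{i+1}+1}\|=Y_{k_i}$. The choice of $\bar Y$ ensures that $k_{i+1}\ge1$.

The chain stops at some $k_N$ with $Y_{k_N}<\bar Y$. Since $\|e_k\|/\mu_k$ is bounded, $\|y_{k_N+1}\|\le c_2$ for a constant $c_2$ independent of $k_0$.

The interval $(k_N,k_0]$ contains at most $Nd$ instants. For $k_{i+1}<k\le k_i$ we have $Y_k\ge\|y_{k_{i+1}+1}\|\ge\bar Y$. Hence $\gamma\bar Y\le\mu_k\le(1+\epsilon)\gamma Y_k$ throughout the interval. By (15),

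$$
\|y_{k_0+1}\|\le c_2\prod_{i=0}^{N-1}(1+\epsilon)\gamma\frac{\|e_{k_i}\|}{\mu_{k_i}}\le c_2\max(c,1)\big[(1+\epsilon)^3\gamma\Gamma\delta\big]^N.
$$

So $y_k$ is bounded. We have already bounded $\vartheta_k$ and $F_k$, and the bounds on $\phi_k$ and $u_k$ follow.

(ii) Apply Lemma 4.4 with $1/\gamma<\lambda<\Gamma\delta$. Consider a block whose first regressor $v_1$ is nonzero, and let $v_{N+1}$ be the first regressor of the next block. By (2) and (17),

$$
\psi_{i+1}:=\frac{v_{i+1}}{\gamma as_i}=z_i+\zeta_i.
$$

The vector $z_i$ contains the control input, and it is determined before $\zeta_i$ is chosen. Put $\psi_1=v_1/\|v_1\|$, and let $b_i$ cycle through an orthonormal basis with $b_1=\psi_1$.

For any seminorm, one of $z+b$ and $z-b$ is at least as large as $b$. So for each $i<N$ we can choose $\zeta_i=\pm b_{i+1}$ such that

$$
\Phi(\psi_1,\dots,\psi_i,\psi_{i+1},b_{i+2},\dots,b_N)\ge\Phi(\psi_1,\dots,\psi_i,b_{i+1},b_{i+2},\dots,b_N).
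$$

In particular, every $v_i$ is nonzero. By homogeneity,

$$
\Phi(b_1,\dots,b_N)\le\Phi(\psi_1,\dots,\psi_N)=\frac{s_1\cdots s_N}{\|v_1\|\prod_{i<N}\gamma as_i}=\frac{s_N}{\|v_1\|(\gamma a)^{N-1}}.
$$

Finally, choose $\zeta_N$ with $\|z_N+\zeta_N\|\ge1$. Then

$$
\|v_{N+1}\|\ge\gamma as_N\ge(\gamma a)^N\Phi(b_1,\dots,b_N)\|v_1\|>(\gamma\lambda)^N\|v_1\|.
$$

Repeat this in every block. By Lemma 4.4(ii), the whole trajectory is produced by one sequence in $\mathcal P(\delta,R)$.

(iii) Let $g(y)\in\mathbb R^n$ have the components $\sqrt{2/n}\cos ry$ and $\sqrt{2/n}\sin ry$ for the positive $r\in\{\frac{n-1}2,\frac{n-3}2,\dots\}$, together with $1/\sqrt n$ if $n$ is odd. Then

$$
g(y)^\top g(y+x)=\frac{\sin(nx/2)}{n\sin(x/2)}.
$$

So $g$ has norm $1$ and period $4\pi$, and the vectors $g(2\pi j/n)$, $0\le j<n$, are orthonormal.

Take $f(y)=\gamma yg(y)$, apply Lemma 4.4 as in (ii), and let $y_1$ be a large multiple of $4\pi$. We keep $y_{k+1}$ congruent to $2\pi(k\bmod n)/n$ modulo $4\pi$, so that the regressors are multiples of a cyclic sequence. Let $\hat s_i$ be the values of $s_i$ for cyclic unit regressors.

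As $\zeta_i$ varies, $y_{i+1}$ ranges over an interval of half-length $\gamma a\hat s_i|y_i|$. If this interval is longer than $4\pi$, it contains a point of the required residue with

$$
|y_{i+1}|\ge\gamma a\hat s_i|y_i|-4\pi.
$$

The number $N$ is fixed, and $a^N\prod_i\hat s_i>\lambda^N$. So for large $|y_1|$ all $N$ intervals are long enough, and $|y_{N+1}|\ge(\gamma\lambda)^N|y_1|$. Again we repeat this in every block. ∎

*Remark 3.* The threshold depends neither on the amplitude of the parameters nor on the size of the disturbance. Part (ii) allows probing inputs and unlimited memory, so neither can improve on the threshold reached by certainty equivalence.

## 5 Numerical Values And Comparisons

### 5.1 The Critical Rate In Closed Form

Write $x=4\sin^2\frac\omega2$ and $x_j=4\sin^2\frac{\omega+2\pi j}{2h}$, with $h=nd$. The standard cosecant identity and its second derivative give

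$$
\sum_j\frac1{x_j}=\frac{h^2}x,\qquad\sum_j\frac1{x_j^2}=\frac{h^4}{x^2}-\frac{h^4-h^2}{6x}.
$$

For $a\ge|b|$, the geometric mean of $a+b\cos\omega$ is $\frac14(\sqrt{a+b}+\sqrt{a-b})^2$. Hence

$$
\Gamma=d\sqrt n\quad(m=1),\qquad\Gamma=\frac{d\sqrt n}2\Big(nd+\sqrt{\frac{n^2d^2+2}3}\Big)\quad(m=2).
$$

For $y_{k+1}=A_ky_k+u_k$, the critical values of $\delta$ are therefore as follows.

| | $n=1$ | $n=2$ | $n=5$ | $n\to\infty$ |
|---|---|---|---|---|
| Speed ($m=1$) | $1$ | $1/\sqrt2$ | $1/\sqrt5$ | $n^{-1/2}$ |
| Acceleration ($m=2$) | $1$ | $\sqrt2-1$ | $\sqrt5/20$ | $\sim(3-\sqrt3)\,n^{-3/2}$ |

For general $m$, the bounds $(h/\omega)^{2m}\le\sum_jx_j^{-m}\le(h^2/x)^m$ give

$$
(e/\pi)^m\,d^mn^{m-1/2}\le\Gamma\le d^mn^{m-1/2}.
$$

To see what a higher order gains, let $\theta^*$ be a sum of sinusoids with total amplitude $R$ and frequencies at most $\Omega$. Then $\|\Delta^m\theta_k^*\|\le R\Omega^m$, so the plant is stabilized whenever

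$$
\Omega<\frac1{nd}\Big(\frac{\sqrt n}{\gamma R}\Big)^{1/m}.
$$

Thus every bandwidth below $1/(nd)$ can be tolerated at every amplitude by a tuner of sufficiently high order.

### 5.2 Comparison To Constant-Gain HT And To RLS With Forgetting

By Remark 2, the error of (7)–(8) is at most a constant times $\delta$ at most instants, however large $R$ is. For $m\ge2$, neither ingredient has this property alone.

**Theorem 5.1.** *Let $p=1$, $n\ge2$, $w=0$ and $\Omega=(\delta/R)^{1/m}\le1/4$. For each algorithm below, there are unit regressors and $\theta^*\in\mathcal P(\delta,R)$ such that*

$$
|e_k|\ge R\Omega/5=R^{1-1/m}\delta^{1/m}/5
$$

*on a set of instants of lower density at least $1/2$.*

*(i) Any HT with constant scalar gains, $\theta_k=-\sum_{j=1}^{k-1}g_j\phi_{k-j}e_{k-j}$, where $G(z)=\sum_jg_jz^{-j}$ is real rational of any order. We assume only that $e_k\to0$ for constant parameters and the persistently exciting regressors $\phi_k=(\cos\omega k,\sin\omega k,0,\dots,0)^\top$, $0<\omega<\pi$.*

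*(ii) Any law $\theta_{k+1}=\theta_k-P_k\phi_ke_k$ with matrices satisfying $0\le\phi_k^\top P_k\phi_k\le1$. This includes RLS with any forgetting schedule.*

*Proof.* (i) For these regressors $\phi_k^\top\phi_{k-j}=\cos\omega j$. So the map from $\theta_k^{*\top}\phi_k$ to $e_k$ has the transfer function $-1/Q_\omega$, where

$$
Q_\omega(z)=1+\tfrac12\big[G(ze^{i\omega})+G(ze^{-i\omega})\big].
$$

By assumption and linearity, the response to $e^{i\omega k}$ tends to zero. The transform of this input has no finite zero, so $Q_\omega$ has no zero in $|z|\ge1$.

For real $r\ge1$ we have $Q_\omega(r)=\operatorname{Re}(1+G(re^{i\omega}))$, which tends to $1$ as $r\to\infty$. It is therefore positive on every such ray that contains no pole of $G$. A real part cannot stay nonnegative near a pole, so $1+G$ is analytic with nonnegative real part in $|z|>1$.

The mean value property and Fatou's lemma now give $\int_0^\pi Q_\omega(1)\,d\omega\le\pi$. Hence $0<Q_\omega(1)\le\pi/\Omega$ for some $\omega\in(0,\Omega)$. Take $\theta_k^*=R\phi_k$. Then $\|\Delta^m\theta_k^*\|\le R\omega^m\le\delta$, and $|e_k|\to R/Q_\omega(1)\ge R\Omega/\pi$.

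(ii) Let $\phi_k=b$ be a fixed unit vector and let $\theta_k^*=R\sin(\Omega k)\,b$, which lies in $\mathcal P(\delta,R)$. Then

$$
e_{k+1}=a_ke_k-2R\sin(\Omega/2)\cos\big(\Omega(k+\tfrac12)\big),\qquad0\le a_k\le1.
$$

Consider a run of instants on which the cosine is at least $1/2$. The subtracted term is then at least $2R\Omega/5$, so $e_k<R\Omega/5$ implies $e_{k+1}<-R\Omega/5$. Thus $|e_k|<R\Omega/5$ at most once in the run. Runs on which the cosine is at most $-1/2$ are symmetric.

There is one run, of at least $2\pi/(3\Omega)-1$ instants, per half-period $\pi/\Omega$. So the lower density is at least $2/3-2\Omega/\pi>1/2$. ∎

## 6 Conclusion

We determined the critical rate of parameter variation for adaptive stabilization of (2)–(3), for every order of smoothness and every dimension. A tuner with momentum and a bounded time-varying learning rate reaches this limit without excitation. For smooth parameters, its typical error is independent of their amplitude, whereas that of either ingredient alone grows with it.

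Several questions remain. The input gain is assumed known, the choice of $\beta$ uses a bound on the amplitude, and the lower bounds concern deterministic laws. The guarantee (15) controls products of errors and permits occasional large ones. The boundary case $\gamma\Gamma\delta=1$ and underactuated plants are also left open.
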